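# Multiple Complementary Labels Match Full Supervision up to a Polylogarithmic Factor: The Optimal Sample Complexity of Average Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gao, Zhu, Xu and Zhang suggested collecting multi-label data by showing an annotator a random label set and keeping it when all of its labels are irrelevant. An instance then yields one bit instead of $K$ label bits. We determine what this costs. For average precision, agnostic learning of $N\ge K^{C}$ hypotheses to accuracy $\varepsilon$ takes
$$\Theta\big(\log^2K\cdot\log\min\{K,1/\varepsilon\}\cdot\varepsilon^{-2}\log N\big)$$
instances in the worst case, compared with $\Theta(\varepsilon^{-2}\log N)$ under full supervision. The upper bound uses only the confirmed complementary sets. It assumes nothing about the number or dependence of relevant labels, and it tolerates annotator errors at unknown rates. The lower bound holds for adaptive questions and unrestricted output predictors. We also give a closed formula for the optimal high-accuracy overhead of every ranking criterion, and show that the worst-case overhead for the F-measure and the Jaccard index is $\Theta(\log K)$.

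**Index Terms**—Complementary label learning, multi-label learning, average precision, risk-consistent estimator, minimax sample complexity.

## 1 Introduction

In *multi-label learning* (MLL), an instance has an unknown number of relevant labels among $K$ candidates. A *complementary label* (CL) is a label known to be irrelevant. Gao et al. [1] introduced *multi-label learning with multiple complementary labels* (ML-MCL). They aimed to recover the fully supervised optimum from sets of CLs, and suggested obtaining such sets by asking an annotator to confirm that a randomly proposed set contains no relevant label.

Two questions decide whether this is worthwhile. Can such data optimize the criteria by which multi-label predictors are judged? If so, how many more instances are needed than with full labels?

Average precision, the criterion that [1] examines most closely, looks difficult on both counts. It depends on pairs of labels, and it is normalized by the unobserved number of relevant labels. Moreover, one answer replaces $K$ answers, which suggests an overhead of at least $K$. We prove that the overhead is polylogarithmic and find its exact order. Our contributions are as follows:

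- We show that the confirmation protocol differs from the uniform model analyzed in [1]. Consistency for average precision is impossible in that model, and also with questions about single labels.
- For the confirmation protocol, we construct an exactly unbiased estimator of average precision with second moment $O(\log^3K)$.
- Our main result, Theorem 5, is that the optimal overhead is $\Theta(\log^2K\log\min\{K,1/\varepsilon\})$. Adaptive questions cannot improve it.
- We determine the high-accuracy overhead and an optimal distribution of set sizes for every ranking criterion. We also treat two criteria for set predictions.

Section 2 discusses earlier work. Section 3 develops the estimator, and Section 4 gives the optimal sample complexity. Section 5 treats other criteria, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

### 2.1 Multi-Label Learning

We use the quadratic expansion of average precision from [2]. Known results under restricted feedback are largely negative. Top-one feedback forces linear online regret for average precision [3]. One random relevant label per instance does not give vanishing agnostic excess error for precision and recall [4]. Luo et al. [5] find sample thresholds for learning a single ranking from sampled relevant labels. They also prove that exact maximization of average precision is NP-hard.

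Group tests have been used to encode fully observed label vectors [6]. Spreading test sizes over logarithmically many scales is standard when estimating the number of defective items [7], and our design borrows that idea.

### 2.2 Complementary Label Learning in Multi-Class Classification

Unbiased risk estimators are known for one CL [8] and for several [9]. The closest observation model to ours is that of Su et al. [10], who ask whether the true class lies in a random subset of fixed size. Random subset questions also underlie output-code reductions whose regret does not grow with the number of classes [11]. In the multi-class setting exactly one label is relevant, so neither label pairs nor an unknown normalization arise.

### 2.3 Multi-Labeled Complementary Label Learning

The uniform model was introduced for one CL in [12] and extended in [1]. Wang et al. [13] instead assume a constant exclusion probability for each label. They prove consistency for Hamming loss and unnormalized ranking loss, and leave other criteria open. We know of no earlier consistency theorem for average precision from CLs with arbitrary label sets, nor of a minimax analysis of the multi-label confirmation protocol.

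Our proofs use Owen's integral representation of the Shapley value [14] and harmonic polynomials on a slice of the cube [15]. The lower bound hides one good hypothesis among many, in the spirit of Shamir [16].

## 3 Learning with Multiple Complementary Labels

### 3.1 Preliminaries

Let $\mathcal Y=[K]$ with $K\ge4$. Examples $(x,Y)$, with $Y\subseteq\mathcal Y$, are drawn independently from an arbitrary distribution $\mathcal D$. We identify sets with their indicator vectors. Logarithms are natural, and $c,C$ and all implied constants are positive and absolute.

A *criterion* is a function $U:\mathcal A\times2^{\mathcal Y}\to[0,1]$ on a finite prediction space $\mathcal A$. A predictor $h:\mathcal X\to\mathcal A$ has risk $R(h)=1-\mathbb E\,U(h(x),Y)$. For a ranking $\sigma$ that places label $\sigma(r)$ at rank $r$, average precision is
$$\mathrm{AP}(\sigma,Y)=\frac1{|Y|}\sum_{r'\le r}\frac{Y_{\sigma(r')}Y_{\sigma(r)}}{r},\qquad \mathrm{AP}(\sigma,\emptyset)=0.\tag{1}$$

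For a class $\mathcal H$, let $\Pi_{\mathcal H}(n)$ be the largest number of distinct prediction sequences on $n$ instances. We make the usual measurability assumptions for infinite classes.

### 3.2 Data Generation Process

In the *confirmation protocol* [1, Section 3.2], a size $s$ is drawn from a chosen distribution, called the *design*. A uniformly random $s$-subset $S\subseteq\mathcal Y$ is proposed, independently of $(x,Y)$. The annotator answers
$$B=\mathbb I(S\cap Y=\emptyset),$$
and $(x,S)$ is kept if $B=1$. Each instance receives one proposal. The sample size $n$ counts all instances, including discarded ones.

The *uniform model* [1, Eq. (2)] instead returns a uniform $s$-subset of $\mathcal Y\setminus Y$. The two differ because the probability of confirmation depends on $|Y|$. This difference is essential, and so is the use of multiple labels.

**Proposition 1.** *Consider either (a) the uniform model with any size distribution on $\{1,\dots,K-2\}$, or (b) one question per instance with $|S|=1$. There are two distributions with $1\le|Y|\le2$ that generate identical data, such that every learner has expected excess AP risk at least $1/16-O(K^{-1}\log K)$ on one of them. In case (a), the data do not determine the mean absolute error risk either.*

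Appendix A gives the proof. The last assertion shows that Theorem 3 of [1] cannot hold as stated. The faulty step is in the proof of its Lemma 2, where $\sum_Yp(x,Y)$ is replaced by $(2^K-2)p(x,Y)$. We use none of its theorems.

For lower bounds we allow a stronger learner. It sees instances one at a time and chooses each $S$ from the current instance and the whole past. It sees all answers and may output any predictor. Let $n_U(K,N,\varepsilon)$ be the least $n$ such that, for every $\mathcal X$ and every class with $|\mathcal H|\le N$, some such learner achieves
$$R(\hat h)\le\min_{h\in\mathcal H}R(h)+\varepsilon$$
with probability at least $2/3$ under every $\mathcal D$.

### 3.3 The Risk-Consistent Estimator

A design and weights $w_a(S)$, $a\in\mathcal A$, are *$(V,\zeta)$-accurate* for $U$ if there is a function $g_0$ such that, for all $a$ and $Y$,
$$\mathbb Ew_a=0,\qquad\mathbb Ew_a^2\le V,\qquad\big|\mathbb E[w_aB\mid Y]-U(a,Y)-g_0(Y)\big|\le\zeta.\tag{2}$$
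The offset $g_0$ does not affect excess risk. Weights may use auxiliary randomness from the design. Indeed, taking their conditional expectation given $S$ preserves (2).

Our design first draws a number $p$ and then includes each label independently with probability $p$. Given its size, $S$ is therefore uniform. With probability $1/2$ we set $p=1/K$, which we call the *atomic branch*. Otherwise we draw $p$ from the density
$$\mu(p)=\frac{1}{Z\sqrt{p\,(p+1/K)(1-p)}},\qquad 0<p<1,\tag{3}$$
whose normalizer is $Z=\Theta(\log K)$. Write
$$u=1-p,\qquad\phi_y=1-S_y/p,\qquad\phi_T=\prod_{y\in T}\phi_y.$$

**Lemma 2.** *For all $T,T'\subseteq\mathcal Y$,*
$$\mathbb E[B\phi_T\mid p,Y]=u^{|Y|}\,\mathbb I(T\subseteq Y),\qquad\mathbb E[\phi_T\phi_{T'}\mid p]=(u/p)^{|T|}\,\mathbb I(T=T').$$

Since $\int_0^1u^{m-1}dp=1/m$, the confirmation probability supplies the unknown normalization in (1). On the continuous branch we take
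$$w_\sigma=\frac{2}{u\mu(p)}\Big(\sum_r\frac{\phi_{\sigma(r)}}r+\mathbb I(p\ge1/K)\sum_{r'<r}\frac{\phi_{\sigma(r')}\phi_{\sigma(r)}}r\Big).\tag{4}$$
The atomic branch restores the omitted range $p<1/K$ through the weight in (7).

**Theorem 3.** *These weights are $(C\log^3K,0)$-accurate for AP, with $g_0=0$.*

Both statements are proved in Appendix B.

### 3.4 Estimation Error Bound

Erroneous CLs are left open in [1], and our bound covers random errors. Suppose that an answer $B=j$ is flipped with probability $\alpha_j$, independently of everything else, where $\alpha_0+\alpha_1<1$. Let $\tilde B$ be the reported answer. Put $\mathcal L=\log(4\Pi_{\mathcal H}(n)/\delta)$, and let $\bar w$ be $w$ clipped to $[-\tau,\tau]$, where $\tau=\sqrt{Vn/\mathcal L}$. Define
$$\hat h\in\arg\max_{h\in\mathcal H}\sum_{i:\tilde B_i=1}\bar w_{h(x_i)}(S_i).\tag{5}$$
This rule uses only the confirmed sets and does not need the error rates.

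**Theorem 4.** *For $(V,\zeta)$-accurate weights, with probability at least $1-\delta$,*
$$R(\hat h)-\inf_{h\in\mathcal H}R(h)\le2\zeta+\frac{C}{1-\alpha_0-\alpha_1}\sqrt{\frac{V\mathcal L}{n}}.$$

See Appendix C for the proof. From now on, answers are noiseless.

## 4 Rank Truncated Loss and Its Optimality

A proposal of density $p$ is mainly useful for ranks near $1/p$. We therefore define the *rank truncated* weights by keeping, in the second sum of (4), only the terms with
$$\theta\le pr\le1/\theta,\qquad\theta=(\varepsilon/12)^2.\tag{6}$$
The design is unchanged. The resulting learner is optimal.

**Theorem 5.** *For all $K\ge C$, $0<\varepsilon\le c$ and $N\ge K^{C}$,*
$$n_{\mathrm{AP}}(K,N,\varepsilon)=\Theta\Big(\log^2K\cdot\log\min\{K,1/\varepsilon\}\cdot\frac{\log N}{\varepsilon^2}\Big).$$
*Rule (5) with rank truncated weights attains the upper bound for every $N\ge2$. The lower bound holds even if $1\le|Y|\le K/2$ always and the distribution of $x$ is known.*

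Appendix D contains the proof. With full labels, the same worst-case quantity is $\Theta(\varepsilon^{-2}\log N)$, by Hoeffding's inequality and the reduction in Appendix E. The overhead thus rises from $\log^2K$ at constant accuracy to $\log^3K$ at accuracy $1/K$, and then stops growing.

A comparison also holds within the linear model used in most experiments of [1].

**Corollary 6.** *Let $d\ge3$ and $\varepsilon\le c$, and let $\mathcal H$ consist of the maps that sort the scores $Wx$, for $W\in\mathbb R^{K\times d}$, with ties broken by index. Agnostic AP learning of $\mathcal H$ needs $\Omega(Kd/\varepsilon^2)$ fully labeled instances. Under the confirmation protocol, $O(Kd\,\varepsilon^{-2}\log^3K\log(K/\varepsilon))$ instances suffice.*

Appendix E gives the proof. For this class, the number of annotation bits falls by a factor of $K$, up to logarithms.

## 5 Other Evaluation Criteria

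### 5.1 Arbitrary Ranking Criteria

A *ranking criterion* has the form $U(\sigma,Y)=f(\sigma^{-1}Y)$. Möbius inversion gives a unique expansion
$$f(Y)=\sum_S\hat f(S)\,\mathbb I(S\cap Y=\emptyset),\qquad\hat f(S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(\mathcal Y\setminus T).$$
Let $v_j$ be the standard deviation of $\binom Kj\hat f(S)$ for a uniform $j$-set $S$, and set
$$V(f)=\Big(\sum_{j=1}^{K-1}v_j\Big)^2.$$
If $V(f)=0$, all rankings have the same risk.

**Theorem 7.** *If $V(f)>0$, there are $\varepsilon_0(f)>0$ and $N_0(f)$ such that, for $\varepsilon\le\varepsilon_0(f)$ and $N\ge N_0(f)$,*
$$n_U(K,N,\varepsilon)=\Theta\big(V(f)\,\varepsilon^{-2}\log N\big),$$
*with absolute constants. The design $\Pr(s=j)\propto v_j$ attains the bound. For the four criteria of [1] and $K\ge C$, the values of $V(f)$ are those in Table 1.*

**Table 1.** Optimal overhead in the high-accuracy limit.

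| Average precision | One error | Coverage divided by $K$ | Ranking loss |
|---|---|---|---|
| $\Theta(\log^3K)$ | $K-1$ | $\Theta(2^K/K^{3/2})$ | $\Theta(4^K/K)$ |

The proof is in Appendix F. Unlike Theorem 5, this lower bound uses label sets of all sizes, and $\varepsilon_0(f)$ may be exponentially small in $K$.

### 5.2 Set Predictions

For a predicted set $A$, the F-measure is $2|A\cap Y|/(|A|+|Y|)$ and the Jaccard index is $|A\cap Y|/|A\cup Y|$, with $0/0=0$.

**Theorem 8.** *For either criterion, the design of Section 3.3 admits $(C\log K,0)$-accurate weights. Hence $n_U=O(\log K\cdot\varepsilon^{-2}\log N)$. This is tight when $K\ge C$, $K^{-1/2}\le\varepsilon\le c/\log K$ and $N\ge K^C$.*

Appendix G gives the proof. A single dataset therefore serves average precision and both set criteria.

## 6 Conclusion

One question about a random complementary set per instance suffices to learn average precision with a polylogarithmic overhead, whose order we have determined. The results are statistical, and (5) need not be efficiently solvable. They count answers rather than reading time, and our proposals have mean size $\Theta(K/\log K)$. Our comparison with full supervision holds in the worst case over classes and for linear rankers. We do not claim it for every individual class.

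## Appendix A: The Proof of Proposition 1

Use a single instance. Under the first distribution, $Y$ is $\{1\}$ or $\{2,y\}$, each with probability $1/2$. The label $y$ is uniform on $\mathcal Y\setminus\{2\}$ in case (a), and on $\mathcal Y\setminus\{1,2\}$ in case (b). The second distribution exchanges labels 1 and 2.

In case (a), a uniform $s$-subset of $\mathcal Y\setminus\{2,y\}$, averaged over $y$, is a uniform $s$-subset of $\mathcal Y\setminus\{2\}$. The law of the data is therefore symmetric in labels 1 and 2. In case (b), the two distributions have the same label marginals. In both cases the data are identical.

Let $r_y$ be the rank of label $y$. Then $\mathrm{AP}(\sigma,\{2,y\})=1/(2r_2)+O(1/r_y)$. The expected AP under the first distribution is thus
$$\frac1{2r_1}+\frac1{4r_2}+O(K^{-1}\log K).$$
The optimum under each distribution is at least $5/8$. Averaged over the two distributions, every ranking scores at most $\frac38\cdot\frac32+O(K^{-1}\log K)$. This gives the claimed gap.

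Finally, predicting $\{1\}$ has mean absolute error $\mathbb E|Y|+1-2\Pr(1\in Y)$. In case (a), the two values differ by $1/(K-1)$. ∎

## Appendix B: The Proofs of Lemma 2 and Theorem 3

**Lemma 2.** Given $p$, the $\phi_y$ are independent with mean zero and variance $u/p$. This proves the second identity. If $T\subseteq Y$, then $\phi_T=1$ on the event $B=1$, which has probability $u^{|Y|}$. If some $y\in T$ lies outside $Y$, then $\phi_y$ is independent of $B$ and of the other factors, so the mean is zero. ∎

**Theorem 3.** By symmetry, take $\sigma$ to be the identity. Write $m=|Y|$ and
$$G_1(z)=\sum_r\frac{z_r}r,\qquad G_2(z)=\sum_{r'<r}\frac{z_{r'}z_r}{r}.$$
Let $\|G\|^2$ denote the sum of squared coefficients. Then $\|G_1\|^2\le2$ and $\|G_2\|^2\le\log K$.

By Lemma 2, the continuous branch contributes
$$\mathrm{AP}(\sigma,Y)-G_2(Y)\int_0^{1/K}u^{m-1}dp$$
to $\mathbb E[wB\mid Y]$. Its contribution to $\mathbb Ew^2$ is
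$$2\|G_1\|^2\int_0^1\frac{dp}{up\,\mu(p)}+2\int_{1/K}^1\frac{\|G_2\|^2\,dp}{p^2\mu(p)}\le CZ+CZ\|G_2\|^2\log K.$$
Here the first integrand is $Z\sqrt{(1+1/(Kp))/u}$, and $1/(p^2\mu(p))\le\sqrt2Z/p$ for $p\ge1/K$.

For the atomic branch, put $u_0=1-1/K$ and
$$\gamma_i=u_0^{-2}\int_0^{1/K}u\,(u/u_0-1)^i\,dp.$$
On this interval $0\le u/u_0-1\le1/(K-1)$, so $0\le\gamma_i\le2(K-1)^{-i-1}$. With $\phi_T$ evaluated at $p=1/K$, define
$$w=2\sum_{|T|\ge2}\gamma_{|T|-2}\,G_2(T)\,\phi_T.\tag{7}$$
Its contribution to $\mathbb E[wB\mid Y]$ is zero for $m<2$. For $m\ge2$, it is
$$u_0^mG_2(Y)\sum_i\binom{m-2}i\gamma_i=G_2(Y)\int_0^{1/K}u^{m-1}dp,$$
which is exactly the missing term.

By Cauchy–Schwarz,
$$\sum_{|T|=i+2}G_2(T)^2\le\binom{i+2}2\binom{K-2}i\|G_2\|^2.$$
Since $u_0/p=K-1$, orthogonality bounds the atomic contribution to $\mathbb Ew^2$ by
$$8\|G_2\|^2\sum_{i\ge0}\binom{i+2}2\frac1{i!}=O(\log K).$$
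Both branches are combinations of $\phi_T$ with $T\ne\emptyset$, so $\mathbb Ew=0$. ∎

## Appendix C: The Proof of Theorem 4

Since $\mathbb Ew_a=0$,
$$g(a,Y):=\mathbb E[w_a\tilde B\mid Y]=(1-\alpha_0-\alpha_1)\,\mathbb E[w_aB\mid Y],\qquad|g|\le\sqrt V.$$

Condition on all pairs $(x_i,Y_i)$. There are at most $\Pi_{\mathcal H}(n)$ prediction sequences. For each one, the variables $\tilde B_i\bar w_{h(x_i)}(S_i)$ are independent, are bounded by $\tau$, and have second moment at most $V$. Clipping changes their means by at most $V/\tau$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$,
$$\sup_h\Big|\frac1n\sum_i\big(\tilde B_i\bar w_{h(x_i)}(S_i)-g(h(x_i),Y_i)\big)\Big|\le C\Big(\sqrt{\frac{V\mathcal L}n}+\frac{\tau\mathcal L}n+\frac V\tau\Big).$$
The three terms on the right are equal.

The functions $g(h(x),Y)$ are bounded by $\sqrt V$ and take at most $\Pi_{\mathcal H}(n)$ value sequences on a sample. Massart's lemma and the Rademacher deviation bound [17, Chapter 26] therefore bound their uniform deviation by $C\sqrt{V\mathcal L/n}$, with probability at least $1-\delta/2$. Combine the two bounds, use the optimality of $\hat h$ in (5), and apply (2) to $\hat h$ and to a comparator. ∎

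## Appendix D: The Proof of Theorem 5

### D.1 Upper Bound

At each $p$, the part of $G_2$ retained by (6) has squared norm at most $\min\{\log K,\,1+2\log(1/\theta)\}$. The calculation in Appendix B then gives
$$V\le C\log^2K\,\log\min\{K,1/\varepsilon\}.$$

Let $r_1<\dots<r_m$ be the ranks of the relevant labels, so $r_i\ge i$. By Lemma 2, the absolute bias is at most
$$\sum_{i=1}^m\frac{i-1}{r_i}\int_0^1\mathbb I\big(pr_i\notin[\theta,1/\theta]\big)\,u^{m-1}dp.$$
The integral over $p<\theta/r_i$ is at most $\min\{\theta/i,1/m\}\le\sqrt{\theta/(im)}$. These terms total at most $2\sqrt\theta$. The integral over $p>1/(\theta r_i)$ is at most $e^{-m/(\theta r_i)}/m\le\theta r_i/m^2$. These terms total at most $\theta$. Thus $\zeta\le3\sqrt\theta=\varepsilon/4$, and Theorem 4 gives the upper bound.

### D.2 A Lower Bound for Adaptive Questions

Write $U(a,P)=\mathbb E_{Y\sim P}U(a,Y)$. Let $\nu$ be a distribution on $\mathcal A$. To each $a$ in its support assign a distribution $P_a$ on label sets, and put $P_0=\mathbb E_\nu P_a$. Define $q_a(S)=P_a(Y\cap S=\emptyset)$, define $q_0$ likewise, and set
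$$\psi(a,S)=\frac{(q_a(S)-q_0(S))^2}{q_0(S)(1-q_0(S))}.$$
If $q_0(S)\in\{0,1\}$, then $q_a(S)=q_0(S)$, and we set $\psi=0$.

**Lemma 9.** *Suppose that $\chi>0$ and $\rho\ge\max\{K,\log|\mathcal A|\}$ satisfy:*

1. *$\mathbb E_\nu U(a,P_a)\ge\max_{a'\in\mathcal A}U(a',P_0)+2\varepsilon$;*
2. *$\mathbb E_\nu\psi(a,S)\le\chi$ for every $S$;*
3. *$\mathrm{TV}(P_a,P_0)\le\rho\varepsilon$ and $\psi(a,S)\le\rho\chi$ for all $a,S$.*

*Then $n_U(K,N,\varepsilon)\ge\log N/(16\chi)$ for every $N\ge\rho^8$.*

*Proof.* Let $x=(a_1,\dots,a_N)\sim\nu^N$ and $h_i(x)=a_i$. Under $\mathcal D_i$, draw $Y\sim P_{a_i}$ given $x$. Under $\mathcal D_0$, draw $Y\sim P_0$ independently of $x$. Fix a successful learner with $n$ instances. Let $\mathbb P_i$ be the law of its transcript, including its random seed, under $\mathcal D_i$.

*One output succeeds for few indices.* Put $\Gamma(a',a)=U(a',P_a)-U(a',P_0)$. It has mean zero over $a\sim\nu$, and $|\Gamma|\le\rho\varepsilon$. For any predictor $h$, define
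$$I(h)=\{i:\mathbb E_x\Gamma(h(x),a_i)\ge\varepsilon\}.$$
By condition 1, success under $\mathcal D_i$ implies $i\in I(\hat h)$. For fixed $h$, Hoeffding's maximal inequality gives
$$\varepsilon|I(h)|\le\mathbb E_x\max_{a'}\sum_{i\in I(h)}\Gamma(a',a_i)\le\rho\varepsilon\sqrt{2|I(h)|\log|\mathcal A|}.$$
Hence $|I(h)|\le2\rho^3\le\sqrt N$.

*Each answer carries little information.* Let $L_i(t)$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ after round $t$. Let $\tau_i$ be the first $t$ with $L_i(t)>\sqrt N$, or infinity if there is none. Let $d_i$ be the Kullback–Leibler divergence of $\mathbb P_i$ from $\mathbb P_0$ for the transcript stopped at $\min\{\tau_i,n\}$. Set
$$\omega_{t,i}=\mathbb I(\tau_i\ge t)\,L_i(t-1)/N.$$
These weights are determined before $x_t$ arrives. They satisfy $\omega_{t,i}\le N^{-1/2}$ and $\mathbb E_0\sum_i\omega_{t,i}\le1$.

Given the past, $(x_t,S_t)$ has the same law under all the measures. The divergence between two Bernoulli laws is at most their chi-square divergence. The chain rule and a change of measure therefore give
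$$\frac1N\sum_id_i\le\sum_{t=1}^n\mathbb E_0\max_S\sum_i\omega_{t,i}\,\psi(a_{t,i},S).$$

Given the past and a fixed $S$, the inner summands are independent and lie in $[0,\gamma]$, where $\gamma=\rho\chi/\sqrt N$. Using $e^z\le1+(e-1)z$ on $[0,1]$, the exponential moment of their sum divided by $\gamma$ is at most $\exp((e-1)\chi\sum_i\omega_{t,i}/\gamma)$. Sum over the $2^K$ sets and apply Jensen's inequality. The conditional expected maximum is at most
$$(e-1)\chi\sum_i\omega_{t,i}+\gamma K\log2.$$
Since $\rho K/\sqrt N\le1/16$, we obtain $N^{-1}\sum_id_i\le2n\chi$.

*Combining the bounds.* The event $E_i=\{\tau_i\le n\}\cup\{i\in I(\hat h)\}$ is determined by the stopped transcript, and $\mathbb P_i(E_i)\ge2/3$. The maximal inequality for nonnegative martingales gives $\mathbb P_0(\tau_i\le n)\le N^{-1/2}$. Thus the average of $\mathbb P_0(E_i)$ is at most $2/\sqrt N$. By data processing,
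$$d_i\ge\tfrac23\log\big(1/\mathbb P_0(E_i)\big)-\log2.$$
Jensen's inequality and $N\ge256$ now yield
$$2n\chi\ge\tfrac23\log(\sqrt N/2)-\log2\ge\tfrac18\log N.\qquad∎$$

### D.3 The Hard Distributions

Let $\ell$ be the largest integer such that
$$D:=5^{\ell+1}\le\min\{K/4,\,(100\varepsilon)^{-1/3}\}.$$
Put $\mathcal M=\{5,5^2,\dots,5^\ell\}$, $\Lambda=D+1$ and $J=\lfloor\log(K/2)/\log\Lambda\rfloor$. Under the assumptions of the theorem, $\ell,J\ge1$ and
$$\ell=\Theta(\log\min\{K,1/\varepsilon\}),\qquad J\ell=\Theta(\log K).$$

**A quadratic perturbation.** For $T\subseteq[D]$, let $t_{k,i}=|T\cap(ik,(i+1)k]|$ and
$$Q(T)=\sum_{k\in\mathcal M}\frac{(t_{k,1}-t_{k,3})(t_{k,2}-t_{k,4})}{k}=\sum_{v'<v}Q_{v'v}T_{v'}T_v.$$
The intervals $(k,5k]$ are disjoint. Consequently,
$$\sum_{v'<v} Q_{v'v}^2=4\ell,\qquad|Q|\le D,\qquad Q([D]\setminus T)=Q(T).$$
Define
$$\kappa_M=\frac{M(M-1)(D-M)(D-M-1)}{D(D-1)(D-2)(D-3)}.$$
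This is the probability that a uniform $M$-set contains two specified points and avoids two others. Thus $\kappa_M\le(M/D)^2$. For $M\in\mathcal M$, the bound $M\le D/5$ also gives
$$\kappa_M\ge\frac{M(M-1)}{2D(D-1)}.\tag{8}$$

**Lemma 10.** *Let $T$ be a uniform $M$-subset of $[D]$, where $0\le M\le D$. If $F$ is multilinear of degree at most two, with pair coefficients $F_{v'v}$, then*
$$\mathbb E[Q(T)F(T)]=\kappa_M\sum_{v'<v}Q_{v'v}F_{v'v}.$$
*In particular, $\mathbb EQ=0$ and $\mathbb EQ^2=4\ell\kappa_M$.*

*Proof.* The polynomial $Q$ is a linear combination of products $(T_i-T_{i'})(T_j-T_{j'})$ on four distinct indices. By exchanging $i,i'$ or $j,j'$, such a product is orthogonal to every monomial of degree at most two except its own four. Its inner product with $T_iT_j$ is $\kappa_M$. Its inner products with the other three are $\kappa_M$ times their signs. ∎

**Blocks and groups.** For $0\le b<J$, block $b$ consists of the labels in $(\Lambda^b,\Lambda^{b+1}]$. Divide it into the $D$ groups $(v\Lambda^b,(v+1)\Lambda^b]$, $v\in[D]$. For $T\subseteq[D]$, let $Y_{b,T}$ be the union of $[\Lambda^b]$ and the groups of block $b$ indexed by $T$.

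The distribution $P_0$ gives mass $1/4$ each to $\{1\}$ and $[\Lambda^J]$. With the remaining probability, it draws $b$ and $M\in\mathcal M$ uniformly, draws a uniform $M$-set $T$, and returns $Y_{b,T}$. Every resulting set has size between $1$ and $K/2$.

A ranking $\sigma\sim\nu$ lists label 1, then the blocks in order, and then the unused labels. Inside block $b$, it lists whole groups in an independent uniformly random order $\sigma_b$. Put $\eta=96\varepsilon/\ell$. Obtain $P_\sigma$ by multiplying the probability of each triple $(b,M,T)$ by
$$1+\eta\,\frac M{\kappa_M}\,Q(\sigma_b^{-1}T).\tag{9}$$
By (8), the perturbation has absolute value at most $96\varepsilon D^3\le1$. It has mean zero over $T$, and also over $\sigma_b$. So $P_\sigma$ is a probability distribution, and $\mathbb E_\nu P_\sigma=P_0$.

### D.4 Verification of Lemma 9

**Every ranking in the support of $\nu$ is optimal under $P_0$.** Call $\{1\}$, the successive blocks and the set of unused labels *layers*. If $y$ lies in an earlier layer than $y'$, then $Y_y\ge Y_{y'}$ almost surely. Exchanging an inverted pair of this kind cannot reduce AP. Hence some optimal ranking lists the layers in order.

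Summation by parts in (1) expresses the expected AP as a positive combination, over the prefixes $A$ of the ranking, of
$$\Phi(A)=\sum_{y\le y',\ y,y'\in A}\mathbb E_{P_0}\big[Y_yY_{y'}/|Y|\big].$$
Diagonal terms and terms between different layers depend only on the layers. Inside a block, an off-diagonal term takes one of two values, the larger when both labels share a group. Given the prefix length, filling one group at a time maximizes the number of such pairs. Each ranking in the support of $\nu$ thus maximizes all the prefix sums among rankings with ordered layers.

**Condition 1.** Fix $\sigma,b,M$, and index the groups by their positions in $\sigma_b$. Since $|Y_{b,T}|=(M+1)\Lambda^b$, AP is a polynomial of degree at most two in $T$. For $v'<v$, its pair coefficient is $\beta_{b,v}/(M+1)$, where
$$\beta_{b,v}=\sum_{v\Lambda^b<r\le(v+1)\Lambda^b}\frac1r\in\Big[\frac1{v+1},\frac1v\Big].$$
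In the summand of $Q$ indexed by $k$, the two contributions from the fourth interval cancel. Therefore
$$\sum_{v'<v}Q_{v'v}\beta_{b,v}=\sum_{k\in\mathcal M}\sum_{v=2k+1}^{3k}(\beta_{b,v}-\beta_{b,v+k})\ge\sum_{k\in\mathcal M}\frac{k(k-1)}{16k^2}\ge\frac\ell{20}.$$
Lemma 10 and (9) give
$$\mathrm{AP}(\sigma,P_\sigma)-\mathrm{AP}(\sigma,P_0)\ge\frac12\cdot\eta\cdot\frac56\cdot\frac\ell{20}=2\varepsilon.$$
Together with the optimality just proved, this is condition 1.

**Condition 2.** If $1\in S$ or $S\cap[\Lambda^J]=\emptyset$, the answer is deterministic and $\psi=0$. Otherwise $q_0(S)\in[1/4,3/4]$.

Let $b$ be the first block that $S$ meets, and suppose that it meets $j\ge1$ groups there. The positions of these groups under $\sigma_b$ form a uniform $j$-set $S'$. For $b'<b$, every $Y_{b',T}$ misses $S$. For $b'>b$, every $Y_{b',T}$ meets $S$. As (9) has mean one for each pair $(b',M)$, only block $b$ contributes:
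$$q_\sigma(S)-q_0(S)=\frac{\eta}{2J\ell}\sum_{M\in\mathcal M}\frac M{\kappa_M}\,\mathbb E_{|T|=M}\big[Q(T)\,\mathbb I(T\cap S'=\emptyset)\big].$$

Only pairs outside $S'$ contribute to the expectation, and their coefficients sum to $Q([D]\setminus S')=Q(S')$. The probability that $T$ contains such a pair and misses $S'$ is the same for every pair. By (8), it is at most
$$\frac{M(M-1)}{D(D-1)}(1-j/D)^{M-2}\le2\kappa_Me^{-jM/(2D)}.$$
Since $\mathcal M$ is geometric, $\sum_{M\in\mathcal M}Me^{-jM/(2D)}\le CD/j$. It follows that
$$|q_\sigma(S)-q_0(S)|\le\frac{C\eta}{J\ell}\cdot\frac Dj\,|Q(S')|.$$
Lemma 10 gives $\mathbb EQ(S')^2\le4\ell(j/D)^2$. Hence $\mathbb E_\nu\psi\le C\eta^2\ell/(J\ell)^2$, and condition 2 holds with
$$\chi=\frac{C\varepsilon^2}{\ell\log^2K}.$$

**Condition 3.** By (9), $\mathrm{TV}(P_\sigma,P_0)\le96\varepsilon D^3\le2\varepsilon K^3$. Also $\psi\le\frac{16}3\mathrm{TV}(P_\sigma,P_0)^2$. Thus $\rho=K^{10}$ suffices for large $K$.

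Lemma 9 now gives $n_{\mathrm{AP}}\ge c\,\ell\log^2K\cdot\varepsilon^{-2}\log N$ for $N\ge K^{80}$. ∎

## Appendix E: The Proof of Corollary 6

On $n$ instances, the rankings are determined by at most $nK^2$ linear inequalities in the $Kd$ entries of $W$. Sauer's lemma gives $\log\Pi_{\mathcal H}(n)\le Kd\log(enK/d)$ for $n\ge d$. Theorems 3 and 4 yield the upper bound.

For the lower bound, choose distinct unit vectors $z_k\in\mathbb R^2$ for $1\le k\le\lfloor K/2\rfloor$. Use the instances $(z_k,e_i)$, where $e_i$ is a coordinate vector of $\mathbb R^{d-2}$. At such an instance, let $Y$ be $\{2k-1\}$ or $\{2k\}$.

Give these two labels the weight vectors $(\lambda z_k,s_k)$ and $(\lambda z_k,-s_k)$, with $s_k\in\{-1,1\}^{d-2}$. Give any remaining label weight zero. For large $\lambda$, the two labels occupy the top two ranks, and their order can be chosen freely at each instance.

Read any ranking as a binary prediction of which of the two labels is relevant. Its AP is at most $1-\frac12\mathbb I(\text{error})$, with equality for the rankers just constructed. An AP learner thus learns all binary functions on $\lfloor K/2\rfloor(d-2)$ points to excess error $2\varepsilon$. Agnostic learning of a class of VC dimension $v$ requires $\Omega(v/\varepsilon^2)$ examples [17, Chapter 28], which proves the claim. The same reduction on $\lfloor\log_2N\rfloor$ points gives the fully supervised lower bound quoted in Section 4. ∎

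## Appendix F: The Proof of Theorem 7

Write $V=V(f)$. On each level $|S|=j$, let $\xi(S)$ be $\hat f(S)$ standardized to mean zero and variance one. Put $\xi=0$ on levels with $v_j=0$, including $j=0$ and $j=K$.

**Upper bound.** Take $\Pr(s=j)=v_j/\sqrt V$ and $w_\sigma(S)=\sqrt V\,\xi(\sigma^{-1}S)$. Then $\mathbb E[w_\sigma B\mid Y]$ is the expansion of $f(\sigma^{-1}Y)$ with the mean coefficient on each level removed. The removed part depends only on $|Y|$. The weights are therefore $(V,0)$-accurate, and Theorem 4 applies.

**Lower bound.** By Möbius inversion, there is a unique signed measure $\Delta$ with $\Delta\{Y:Y\cap S=\emptyset\}=\xi(S)$ for all $S$. Its total mass is $\xi(\emptyset)=0$. By uniqueness, its average over all label permutations is zero. Moreover,
$$\sum_Y\Delta(Y)f(Y)=\sum_S\hat f(S)\xi(S)=\sqrt V.$$

Let $P_0$ give mass $1/4$ each to $\emptyset$ and $\mathcal Y$, and spread the rest uniformly over all sets. Let $\nu$ be uniform on rankings, and set
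$$P_\sigma(Y)=P_0(Y)+\frac{2\varepsilon}{\sqrt V}\,\Delta(\sigma^{-1}Y).$$
This is a distribution for small $\varepsilon$. All rankings tie under $P_0$, so condition 1 of Lemma 9 holds. For $S\neq\emptyset$ we have $q_0(S)\in[1/4,3/4]$, so condition 2 holds with $\chi=64\varepsilon^2/(3V)$. Condition 3 holds with some $\rho$ depending only on $f$. Lemma 9 gives the lower bound.

**The table.** The AP entry follows by comparing the bound just proved with Theorem 5. For the three losses, note that $V(1-f)=V(f)$.

One error is $\mathbb I(\{1\}\cap Y=\emptyset)$. So $v_1^2=K-1$, and the other $v_j$ vanish.

Up to an additive constant, normalized coverage is the last relevant rank divided by $K$. This equals
$$1-\frac1K\sum_{j=1}^K\mathbb I(Y\text{ misses the last }j\text{ ranks}).$$
Hence $v_j=K^{-1}\big(\binom Kj-1\big)^{1/2}$, and $\sum_jv_j=\Theta(2^{K/2}K^{-3/4})$.

Ranking loss is the fraction of relevant–irrelevant pairs that are misordered, taken as $1/2$ when there are no such pairs. Let $\bar r(S)=\sum_{r\in S}(r-\frac{K+1}2)$. With $0/0=0$, the loss equals
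$$\frac12+\frac1K\Big(\frac{\bar r(Y)}{|Y|}-\frac{\bar r(Y^c)}{|Y^c|}\Big).$$
Writing $z_r=1-Y_r$, we have
$$\frac{Y_r}{|Y|}=(1-z_r)\int_0^1\prod_{r'\ne r}(u+pz_{r'})\,dp,\qquad\frac{z_r}{|Y^c|}=z_r\int_0^1\prod_{r'\ne r}(1-pz_{r'})\,dp.$$
For $0<|S|=j<K$, the coefficient of $\prod_{r\in S}z_r$ gives
$$\binom Kj\hat f(S)=\bar r(S)\Big[\frac{(-1)^j}{jK}\binom Kj-\frac1{j(K-j)}\Big].$$
The variance of $\bar r(S)$ on this level is $j(K-j)(K+1)/12$. Summing gives $\sum_jv_j=\Theta(2^K/\sqrt K)$. ∎

## Appendix G: The Proof of Theorem 8

**Upper bound.** Use weight zero on the atomic branch and for $A=\emptyset$. For $k=|A|\ge1$, use the following weights on the continuous branch:
$$w_A^{\mathrm F}=\frac{4u^{k-1}}{\mu(p)}\sum_{y\in A}\phi_y,\qquad w_A^{\mathrm J}=\frac2{u\mu(p)}\sum_{y\in A}\phi_y\prod_{y'\in A\setminus\{y\}}(1-S_{y'}).$$
Both have mean zero. By Lemma 2, applied also with $Y\cup(A\setminus\{y\})$ in place of $Y$, their means against $B$ are
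$$2|A\cap Y|\int_0^1u^{k+|Y|-1}dp\qquad\text{and}\qquad|A\cap Y|\int_0^1u^{|A\cup Y|-1}dp.$$
These are the two criteria.

The sum in $w_A^{\mathrm J}$ equals $k$ if $S\cap A=\emptyset$, equals $-u/p$ if $|S\cap A|=1$, and vanishes otherwise. Both second moments are therefore at most
$$C\int_0^1\frac{ku^{k-1}/p+k^2u^{k-2}}{\mu(p)}dp\le CZ\int_0^1\Big[ku^{k-1}\big(1+(Kp)^{-1/2}\big)+k^2u^{k-3/2}\big(p+\tfrac1K\big)\Big]dp.$$
The last integral is $O(1+\sqrt{k/K}+k/K)=O(1)$.

**Lower bound.** Let $L=\lfloor\log_2\sqrt K\rfloor$, and let $\Upsilon_i$ be uniform on the sets of size $2^i$. Define
$$\nu=\frac1L\sum_{i=0}^{L-1}\Upsilon_i,\qquad P_0=\tfrac14\Upsilon_0+\tfrac14\Upsilon_L+\tfrac12\nu.$$
For $|A|=2^i$, put $P_A=P_0+4\varepsilon(\mathbf 1_A-\Upsilon_i)$, where $\mathbf 1_A$ is the point mass at $A$. For $\varepsilon\le1/(8L)$, these are distributions with mean $P_0$.

For nonempty $A'$, both criteria are at most $2|A'\cap Y|/|A'|$. Thus $\max_{A'}U(A',P_0)\le2/\sqrt K\le2\varepsilon$, while $U(A,P_A)\ge4\varepsilon$. This is condition 1 of Lemma 9.

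Fix $S$, and let $z_i=\Upsilon_i(Y\cap S=\emptyset)$. In sampling without replacement, the successive probabilities of missing $S$ are nonincreasing, so $z_{i+1}\le z_i^2$. Hence
$$\sum_{i<L}z_i(1-z_i)\le z_0-z_L\le z_0(1-z_L)\le16\,q_0(S)(1-q_0(S)).$$
Since $\mathbb E_\nu(q_A-q_0)^2=(16\varepsilon^2/L)\sum_{i<L}z_i(1-z_i)$, condition 2 holds with $\chi=256\varepsilon^2/L$.

For $S\notin\{\emptyset,\mathcal Y\}$, both $q_0(S)$ and $1-q_0(S)$ are at least $1/(4K)$. The two remaining sets have deterministic answers. Condition 3 therefore holds with $\rho=K^3$, and Lemma 9 completes the proof. ∎
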